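# A one-separation proof of the closedness criterion for stable strong Fenchel-Lagrange duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cone-constrained convex optimization problem in separated locally convex spaces, with a proper lower semicontinuous objective function, a closed geometric constraint set, an epi-closed constraint function and a feasible point where the objective is finite. Boţ, Grad and Wanka proved that *stable strong Fenchel-Lagrange duality* holds for such a problem exactly when a certain sum of epigraphs of conjugates is weak\* closed. We give a short proof of this theorem under its original hypotheses. The only result used is the strict separation of a compact convex set from a closed convex one. It is applied once, in a product of the primal spaces. No biconjugation and no sum formula for conjugates is needed. The three Fenchel-Lagrange duals are treated together, and the subdifferential characterizations of *total* duality are recovered as well.

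**Keywords.** Conjugate functions, Fenchel-Lagrange dual, closedness conditions, stable strong duality, strict separation

**AMS subject classification.** 49N15, 90C25, 90C46

## 1 Introduction

The Fenchel-Lagrange duals of a convex optimization problem

$$(P)\qquad \inf_{\substack{x\in U,\\ g(x)\in -C}} f(x)$$

involve a multiplier for the cone constraint and separate conjugates of the data. Suppose that $f$ is proper, convex and lower semicontinuous, $U$ is closed and convex, $g$ is $C$-convex and $C$-epi-closed, and $f$ is finite at some point of the feasible set $\mathcal A$. The main theorem of Boţ, Grad and Wanka [3, Theorem 1] states that strong Fenchel-Lagrange duality holds for all continuous linear perturbations of $f$ if and only if

$$K_1=\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_U)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)^*)$$

is weak\* closed. Related closedness conditions appear in [6, 7, 8, 14]. The difficulty lies in showing that $K_1$ is dense in $\operatorname{epi}((f+\delta_{\mathcal A})^*)$.

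In [3] this density is obtained by combining the formula for the epigraph of the conjugate of a sum, quoted from [7], with a description of $\operatorname{epi}(\sigma_{\mathcal A})$, quoted from [4]. Dinh, Goberna and Volle [9, Lemmas 5–8] follow a similar plan for constraints given by a linear operator. They separate in $X^*\times\mathbb R$, distinguish vertical from nonvertical hyperplanes, and then use the sum formula twice.

The shortest earlier route known to us is the perturbational one of [2, 5]. It applies the Fenchel-Moreau theorem to a perturbation function $\Phi$. It then applies the theorem again, on $X^*$, to the marginal function of $\Phi^*$, after checking that this function is convex and has a proper lower semicontinuous hull. Thus it dualizes twice, once on the primal side and once on the dual side.

The proof below dualizes once. We separate the product $\operatorname{epi}(f)\times U\times\operatorname{epi}_C(g)$ from a polytope lying over the diagonal. Since the polytope is centered over a feasible point, the separating hyperplane cannot be vertical. Its coefficients are the dual variables, and the resulting element of $K_1$ approaches the prescribed point as the polytope grows. The Fenchel-Moreau theorem, separation in the dual space and even the convexity of $K_1$ play no role.

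Several ingredients are classical. Separating a product from a diagonal is a standard device in Fenchel duality. Excluding a vertical hyperplane by a test at one point is the usual way to find an affine minorant of a convex function. Closing a duality gap by vanishing linear perturbations is the idea behind the limiting Lagrangians of Duffin, Jeroslow and Borwein [1, 10, 13]. The qualification-free calculus of Hiriart-Urruty and Phelps [12] and of Fitzpatrick and Simons [11] is closely related. The statements proved here are due to [3] and the works it builds on. Our contribution is the proof of Lemma 2, which we have not seen elsewhere.

Section 2 fixes the setting. Section 3 contains the complete proof of the main theorem. Section 4 treats total duality, and Section 5 concludes.

## 2 Preliminaries

Let $X$ and $Y$ be real separated locally convex spaces with continuous duals $X^*$ and $Y^*$. The space $X^*\times\mathbb R$ carries the product of the weak\* topology and the usual topology. Let $C\subseteq Y$ be a nonempty closed convex cone, and put $C^*=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \forall y\in C\}$. We order $Y$ by $C$ and adjoin a greatest element $\infty_Y$ to obtain $Y^\bullet$.

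The indicator function $\delta_U$ of $U\subseteq X$ is $0$ on $U$ and $+\infty$ elsewhere. For $h:X\to\mathbb R\cup\{+\infty\}$ we write

- $\operatorname{dom}(h)=\{x:h(x)<+\infty\}$ and $\operatorname{epi}(h)=\{(x,r)\in X\times\mathbb R:h(x)\le r\}$,
- $h^*(q)=\sup_{x\in X}\{\langle q,x\rangle-h(x)\}$ for $q\in X^*$, and $\sigma_U=\delta_U^*$,
- $\partial h(x)=\{q\in X^*:h(u)\ge h(x)+\langle q,u-x\rangle\ \forall u\in X\}$ for $x\in\operatorname{dom}(h)$.

For $g:X\to Y^\bullet$ we write

- $\operatorname{dom}(g)=\{x:g(x)\in Y\}$,
- $\operatorname{epi}_C(g)=\{(x,y)\in\operatorname{dom}(g)\times Y:y\in g(x)+C\}$,
- $(\lambda g)(x)=\langle\lambda,g(x)\rangle$ on $\operatorname{dom}(g)$ and $(\lambda g)(x)=+\infty$ elsewhere, for every $\lambda\in C^*$, including $\lambda=0$.

The function $g$ is *$C$-convex* when $\operatorname{epi}_C(g)$ is convex, and *$C$-epi-closed* when this set is closed.

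We use one external result (see [15, Theorem 3.4(b)]).

**Lemma 1.** *Let $S$ and $T$ be disjoint nonempty convex subsets of a real separated locally convex space, with $S$ closed and $T$ compact. Then some continuous linear functional $L$ satisfies $\sup_S L<\min_T L$.*

The standing hypotheses are those of [3]. The set $U\subseteq X$ is closed and convex, $g:X\to Y^\bullet$ is $C$-convex and $C$-epi-closed, and $f:X\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. The feasible set $\mathcal A=\{x\in U:g(x)\in-C\}$ satisfies $\mathcal A\cap\operatorname{dom}(f)\ne\emptyset$.

For $p\in X^*$ consider the problem

$$(P_p)\qquad\inf_{x\in\mathcal A}\{f(x)+\langle p,x\rangle\}$$

and its three Fenchel-Lagrange duals

$$(D^1_p)\qquad\sup_{\lambda\in C^*,\ \alpha,\beta\in X^*}\{-f^*(\beta)-\sigma_U(-p-\alpha)-(\lambda g)^*(\alpha-\beta)\},$$

$$(D^2_p)\qquad\sup_{\lambda\in C^*,\ \beta\in X^*}\{-f^*(\beta)-((\lambda g)+\delta_U)^*(-p-\beta)\},$$

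$$(D^3_p)\qquad\sup_{\lambda\in C^*,\ \beta\in X^*}\{-(f+\delta_U)^*(\beta)-(\lambda g)^*(-p-\beta)\}.$$

In [3] these are called $(D_p)$, $(\bar D_p)$ and $(\widetilde D_p)$, respectively. Every function conjugated here is finite on $\mathcal A\cap\operatorname{dom}(f)$, so none of the conjugates takes the value $-\infty$.

Let $v(P_p)$ denote the optimal value of $(P_p)$. *Strong duality* means that the primal and dual values agree and the dual value is attained. It is *stable* if it holds for every $p\in X^*$. *Total duality* is strong duality together with primal attainment.

## 3 A direct proof for strong Fenchel-Lagrange duality

Besides the set $K_1$ from the introduction, define

$$K_2=\operatorname{epi}(f^*)+\bigcup_{\lambda\in C^*}\operatorname{epi}(((\lambda g)+\delta_U)^*),\qquad K_3=\operatorname{epi}((f+\delta_U)^*)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)^*),$$

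and

$$E=\operatorname{epi}((f+\delta_{\mathcal A})^*)=\{(p,r)\in X^*\times\mathbb R:\langle p,x\rangle-r\le f(x)\ \ \forall x\in\mathcal A\}.$$

Closedness of $K_i$ is the condition $(C_i(f,\mathcal A))$ of [3]. The set $E$ is closed, being an intersection of closed half-spaces.

A pair $(q,r)$ belongs to $\operatorname{epi}(h^*)$ exactly when $\langle q,\cdot\rangle-r\le h$. Adding such inequalities, and using $\delta_U+(\lambda g)\le0$ on $\mathcal A$, gives

$$K_1\subseteq K_i\subseteq E,\qquad i=1,2,3.\tag{1}$$

**Lemma 2.** *Under the standing hypotheses, $K_1$ is dense in $E$.*

**Proof.** Let $(p,r)\in E$. After an arbitrarily small increase of $r$, we may assume that $\langle p,x\rangle-r<f(x)$ for all $x\in\mathcal A$. Fix $x_0\in\mathcal A\cap\operatorname{dom}(f)$ and put
$$M=f(x_0)-\langle p,x_0\rangle+r>0.$$
Given $x_1,\dots,x_n\in X$ and $t>0$, let $B$ be the convex hull of the points $x_0\pm tx_j$, $j=0,\dots,n$. It is compact and contains $x_0$.

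Consider the sets

$$S=\operatorname{epi}(f)\times U\times\operatorname{epi}_C(g),\qquad T=\big\{\big((x,\langle p,x\rangle-r),\,x,\,(x,0)\big):x\in B\big\}.$$

The first is closed and convex, and the second is compact and convex. They are disjoint, since a common point would give $x\in\mathcal A$ with $f(x)\le\langle p,x\rangle-r$. Lemma 1 provides a continuous linear functional

$$L\big((x,\rho),u,(z,y)\big)=\langle\beta,x\rangle-s\rho+\langle\gamma,u\rangle+\langle\eta,z\rangle-\langle\lambda,y\rangle$$

with $c:=\sup_S L<\min_T L$.

The point $w=((x_0,f(x_0)),x_0,(x_0,0))$ lies in $S$. Lowering its real coordinate by $M$ gives a point of $T$. Hence $sM>0$, and we scale $L$ so that $s=1$. Replacing the last coordinate of $w$ by any $y\in C$ gives a point of $S$. As $L$ is bounded above on $S$ and $C$ is a cone, $\lambda\in C^*$. Taking the supremum over each factor of $S$ now gives

$$c=f^*(\beta)+\sigma_U(\gamma)+(\lambda g)^*(\eta).$$

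Thus $(p+d,c)\in K_1$, where $d=\beta+\gamma+\eta-p$. The inequalities $L(w)\le c<\min_TL$ read

$$\langle p+d,x_0\rangle-f(x_0)\le c<\langle d,x\rangle+r\qquad\forall x\in B.\tag{2}$$

Take $x=x_0$ in the right-hand inequality, and $x=x_0\pm tx_j$ in the comparison of the outer terms. Since $K_1$ is stable under increasing the real coordinate, we obtain

$$\big(p+d,\ r+\langle d,x_0\rangle\big)\in K_1\qquad\text{and}\qquad|\langle d,x_j\rangle|<\frac Mt,\quad j=0,\dots,n.$$

The points $x_1,\dots,x_n$ and the number $t$ were arbitrary, and $M$ does not depend on them. So every neighborhood of $(p,r)$ meets $K_1$. $\square$

The case $i=1$ of the next statement is the main theorem of [3]. The cases $i=2,3$ are Theorems 2 and 3 there, the former originating in [6].

**Theorem 1.** *Assume the standing hypotheses and let $i\in\{1,2,3\}$. Then $K_i$ is closed if and only if strong duality holds for $(P_p)$ and $(D^i_p)$ for every $p\in X^*$.*

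**Proof.** By (1) and Lemma 2, $K_i$ is closed if and only if $K_i=E$. For $p\in X^*$ and $m\in\mathbb R$, the definitions give

$$\begin{aligned}(-p,-m)\in E&\iff v(P_p)\ge m,\\ (-p,-m)\in K_i&\iff\text{some feasible point of }(D_p^i)\text{ has objective value}\ge m.\end{aligned}\tag{3}$$

In particular, $K_i\subseteq E$ yields weak duality.

"$\Rightarrow$" Suppose $K_i=E$, and note that $v(P_p)<+\infty$. If $v(P_p)$ is finite, (3) with $m=v(P_p)$ gives a dual feasible point attaining this value. If $v(P_p)=-\infty$, every dual feasible point attains it by weak duality.

"$\Leftarrow$" Let $(-p,-m)\in E$. An optimal solution of $(D^i_p)$ has value $v(P_p)\ge m$, so $(-p,-m)\in K_i$ by (3). Hence $K_i=E$. $\square$

**Remark 1.** The topological hypotheses on $f$, $U$ and $g$ serve only to make $S$ closed. In particular, the functions $(\lambda g)$ need not be lower semicontinuous.

The characterization of the closed cone constraint qualification in [3, Theorem 4] follows directly.

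**Corollary 1.** *Let $U$ and $g$ satisfy the standing hypotheses, with $\mathcal A\ne\emptyset$. The set*
$$K_0=\operatorname{epi}(\sigma_U)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)^*)$$
*is closed if and only if strong duality holds for $(P_0)$ and $(D_0^1)$ whenever $f$ is proper, convex and lower semicontinuous, $\mathcal A\cap\operatorname{dom}(f)\neq\emptyset$, and $\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_{\mathcal A})$ is closed.*

**Proof.** For the objective $0$ we have $K_1=K_0$ and $E=\operatorname{epi}(\sigma_{\mathcal A})$. If $K_0$ is closed, it therefore equals $\operatorname{epi}(\sigma_{\mathcal A})$ by Lemma 2. For each $f$ in the statement, $K_1=\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_{\mathcal A})$ is then closed, and Theorem 1 applies.

Conversely, every $f=\langle p,\cdot\rangle$ with $p\in X^*$ qualifies, since
$$\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_{\mathcal A})=(p,0)+\operatorname{epi}(\sigma_{\mathcal A}).$$
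After the substitution $\alpha\mapsto\alpha+p$, strong duality for all these $f$ is stable strong duality for the objective $0$. By Theorem 1, $K_0$ is closed. $\square$

## 4 Total Fenchel-Lagrange duality

For $\bar x\in\mathcal A\cap\operatorname{dom}(f)$ let $\Lambda=\{\lambda\in C^*:(\lambda g)(\bar x)=0\}$, and put

$$\begin{aligned}G_1&=\partial f(\bar x)+\partial\delta_U(\bar x)+\bigcup_{\lambda\in\Lambda}\partial(\lambda g)(\bar x),\\ G_2&=\partial f(\bar x)+\bigcup_{\lambda\in\Lambda}\partial((\lambda g)+\delta_U)(\bar x),\\ G_3&=\partial(f+\delta_U)(\bar x)+\bigcup_{\lambda\in\Lambda}\partial(\lambda g)(\bar x).\end{aligned}$$

The following statement combines Theorems 5–7 of [3]. It does not need Lemma 2. Its proof is the argument of [3], expressed through affine minorants so that the three cases can be handled together.

**Theorem 2.** *Assume the standing hypotheses, and let $\bar x\in\mathcal A\cap\operatorname{dom}(f)$ and $i\in\{1,2,3\}$. Then $\partial(f+\delta_{\mathcal A})(\bar x)=G_i$ if and only if total duality holds for $(P_p)$ and $(D_p^i)$ for every $p\in X^*$ such that $\bar x$ solves $(P_p)$.*

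**Proof.** For $q\in X^*$ put $e(q)=(q,\langle q,\bar x\rangle-f(\bar x))$. By definition,

$$e(q)\in E\iff q\in\partial(f+\delta_{\mathcal A})(\bar x)\iff\bar x\text{ solves }(P_{-q}).$$

We claim that $e(q)\in K_i$ if and only if $q\in G_i$. For $\lambda\in C^*$, let $h_k$ be the two or three functions whose conjugates occur in $K_i$, so that $\sum_kh_k=f+\delta_U+(\lambda g)$. Membership of $e(q)$ in $K_i$ means that, for some $\lambda$, the function $f(\bar x)+\langle q,\cdot-\bar x\rangle$ is a sum of continuous affine functions $a_k\le h_k$. In that case

$$f(\bar x)=\sum_ka_k(\bar x)\le\sum_kh_k(\bar x)=f(\bar x)+(\lambda g)(\bar x)\le f(\bar x).$$

Hence $\lambda\in\Lambda$ and $a_k(\bar x)=h_k(\bar x)$ for each $k$. The slope of $a_k$ thus lies in $\partial h_k(\bar x)$, and $q\in G_i$. Conversely, if $\lambda\in\Lambda$ and $q=\sum_kq_k$ with $q_k\in\partial h_k(\bar x)$, take $a_k=h_k(\bar x)+\langle q_k,\cdot-\bar x\rangle$. This proves the claim.

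Since $K_i\subseteq E$, the equality $\partial(f+\delta_{\mathcal A})(\bar x)=G_i$ holds exactly when $e(q)\in K_i$ for all $q$ such that $\bar x$ solves $(P_{-q})$. For these $q$ we have $e(q)=(q,-v(P_{-q}))$. By (3) and weak duality, this point lies in $K_i$ exactly when strong, and hence total, duality holds for $(P_{-q})$ and $(D^i_{-q})$. $\square$

## 5 Conclusions

Under the hypotheses of [3], the closedness criterion for stable strong Fenchel-Lagrange duality follows from one strict separation and the two-sided estimate (2). The separating functional supplies the dual variables, and the size of the polytope bounds the error. The same argument covers all three duals, because each of their sets $K_i$ lies between $K_1$ and $E$. More generally, Lemma 2 shows that any set between $K_1$ and $E$ is closed if and only if it equals $E$.

## References

[1] Borwein, J.M. (1980): *A note on perfect duality and limiting Lagrangeans*, Mathematical Programming 18, pp. 330–337.

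[2] Boţ, R.I. (2010): *Conjugate duality in convex optimization*, Lecture Notes in Economics and Mathematical Systems 637, Springer, Berlin.

[3] Boţ, R.I., Grad, S.M., Wanka, G. (2008): *New regularity conditions for strong and total Fenchel-Lagrange duality in infinite dimensional spaces*, Nonlinear Analysis: Theory, Methods & Applications 69(1), pp. 323–336.

[4] Boţ, R.I., Grad, S.M., Wanka, G. (2008): *On strong and total Lagrange duality for convex optimization problems*, Journal of Mathematical Analysis and Applications 337(2), pp. 1315–1325.

[5] Boţ, R.I., Grad, S.M., Wanka, G. (2009): *Generalized Moreau-Rockafellar results for composed convex functions*, Optimization 58(7), pp. 917–933.

[6] Boţ, R.I., Grad, S.M., Wanka, G. (2009): *New regularity conditions for Lagrange and Fenchel-Lagrange duality in infinite dimensional spaces*, Mathematical Inequalities & Applications 12(1), pp. 171–189.

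[7] Boţ, R.I., Wanka, G. (2006): *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Analysis: Theory, Methods & Applications 64(12), pp. 2787–2804.

[8] Burachik, R.S., Jeyakumar, V. (2005): *A dual condition for the convex subdifferential sum formula with applications*, Journal of Convex Analysis 12(2), pp. 279–290.

[9] Dinh, N., Goberna, M.A., Volle, M. (2025): *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226.

[10] Duffin, R.J. (1973): *Convex analysis treated by linear programming*, Mathematical Programming 4, pp. 125–143.

[11] Fitzpatrick, S.P., Simons, S. (2001): *The conjugates, compositions and marginals of convex functions*, Journal of Convex Analysis 8(2), pp. 423–446.

[12] Hiriart-Urruty, J.-B., Phelps, R.R. (1993): *Subdifferential calculus using ε-subdifferentials*, Journal of Functional Analysis 118, pp. 154–166.

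[13] Jeroslow, R.G. (1981): *A limiting Lagrangian for infinitely constrained convex optimization in $\mathbb R^n$*, Journal of Optimization Theory and Applications 33.

[14] Jeyakumar, V., Dinh, N., Lee, G.M. (2004): *A new closed cone constraint qualification for convex optimization*, Applied Mathematics Report AMR 04/8, University of New South Wales.

[15] Rudin, W. (1991): *Functional analysis*, second edition, McGraw-Hill, New York.
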